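# Eigenvalue Distribution of Random Matrices Arising in Deep Orthogonal Networks: Weight-Dependent Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input-output Jacobian of a network of width $n$ and depth $L$ is a product of weight matrices and diagonal matrices. For Haar orthogonal weights and independent Gaussian biases, Pastur proved that its squared singular values follow the free multiplicative convolution, although the diagonal factors depend on the weights. We ask whether any dependence can invalidate this formula. We let the biases be arbitrary functions of the weights and require only that the diagonal factors keep their limiting distribution. The answer changes when the depth passes the width. If $1\ll L\ll n$, the formula holds for all such biases simultaneously. If $n\log n\ll L\le e^{o(n)}$, a vanishing relative change of the Gaussian biases gives the normalized Jacobian any prescribed limiting singular value distribution. In particular, it can make almost all singular values of a tanh network asymptotically equal.

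##  1. Introduction

A fully connected network of width $n$ and depth $L$ transforms an input $x^0\in\mathbb R^n$ by the recursion
$$
y^l=O^lx^{l-1}+b^l,\qquad x^l_j=\varphi(y^l_j),\qquad l=1,\dots,L. \tag{1.1}
$$
Here $\varphi$ is the *nonlinearity*, the $b^l$ are the *biases*, and the *weights* $O^l$ are independent and Haar distributed on $SO(n)$. The input-output Jacobian is
$$
J=D^LO^L\cdots D^1O^1,\qquad D^l=\operatorname{diag}\{\varphi'(y^l_j)\}_{j=1}^n. \tag{1.2}
$$
Put $M=JJ^T$ and $K^l=(D^l)^2$, and write $\nu_A$ for the Normalized Counting Measure (NCM) of the eigenvalues of a symmetric matrix $A$.

Pennington, Schoenholz and Ganguli [16] proposed that, for independent Gaussian biases and $n\to\infty$,
$$
\nu_M\approx\nu_{K^L}\boxtimes\cdots\boxtimes\nu_{K^1}, \tag{1.3}
$$
where $\boxtimes$ is the free multiplicative convolution. This is the formula one would have if the $D^l$ were independent of the weights. Pastur [14] proved it for fixed $L$. See also Collins and Hayase [4], and [15, 19] for weights with independent entries. Pastur's proof uses the fact that $D^l$ sees $O^l$ only through the vector $O^lx^{l-1}$, so that the dependence is removed by a perturbation of bounded rank.

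That reason disappears if the biases are chosen after the weights are known, as they are when only the biases are trained. Then each $y^l$ can be any function of all the weights. Of course one can change the right-hand side of (1.3) in this way, for instance by making all components of $y^l$ equal. Our question is different:

*Can weight-dependent biases change the left-hand side of (1.3) while every limiting measure on the right stays the same?*

We show that they cannot if $1\ll L\ll n$. If $L\gg n\log n$, they can change it to any measure at all, up to a scalar normalization of $M$, and a vanishing relative correction of the Gaussian biases suffices. Thus the depth at which the dependence starts to matter is found up to a logarithm.

One of the attainable measures is a point mass, which corresponds to *dynamical isometry* of the bulk of the spectrum. In [16], approximate isometry at large depth is obtained by bringing each $\nu_{K^l}$ close to a point mass, that is, by making each layer almost linear. Here these measures are fixed and nondegenerate.

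Three lines of earlier work are close to ours.

- The large depth behaviour of the right-hand side of (1.3) was found by Kargin [10], Tucci [18], and Haagerup and Möller [7]. For small depth we use Newman's representation of volume growth as a sum of independent variables [13], as did Hanin and Paouris [8] for Gaussian products.
- In smooth dynamics, a long product of matrices without a dominated splitting can be perturbed so that its Lyapunov exponents merge. See Bonatti, Díaz and Pujals [3], Bochi and Viana [2], and Bochi and Bonatti [1]. There the dimension is fixed and the perturbations range over the whole matrix group. We have only $n$ parameters per layer and need a length almost linear in $n$. Lemma 3.5 borrows the exchange of directions from [2], an idea going back to Mañé.
- Products of fixed matrices and freely chosen diagonal ones are known to be expressive [6, 9]. Those results do not keep the diagonal factors near prescribed values. In our setting the product to be corrected has a condition number exponential in $L$.

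The main step is a way of controlling about $n$ vectors at once. We cut the network into about $n$ segments. At each cut we connect a direction that has grown fast to one that is going to grow slowly. A vector passing through this connection is then governed by the layers at its own cut, and only weakly by the other cuts. The resulting equations are solved together by a fixed point theorem. The randomness needed for the estimates comes from the decomposition of $SO(n)$ used in [14].

Section 2 states the main theorem and derives it from the results of Section 3, of which Theorem 3.1 is the principal one.

## 2. Main Result and its Proof

We make the following assumptions, where $\gamma$ is a standard Gaussian variable.

(i) The weights are independent and Haar distributed on $SO(n)$. The components of the biases are independent $N(0,\sigma_b^2)$ variables, $\sigma_b>0$, independent of the weights.

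(ii) $\varphi\in C^1(\mathbb R)$, $|\varphi|\le\Phi_0$ and $|\varphi'|\le\Phi_1$. The derivative $\varphi'$ is nonzero almost everywhere and is not constant on any interval.

(iii) The input is non-random and $n^{-1}\|x^0\|^2+\sigma_b^2\to q$, where $q$ is a stable fixed point of the variance map:
$$
\Psi(q)=q,\qquad|\Psi'(q)|<1,\qquad\Psi(s):=\mathbf E\{\varphi^2(\sqrt s\,\gamma)\}+\sigma_b^2. \tag{2.1}
$$

An example is $\varphi(y)=\tanh(gy)$ with any $g,\sigma_b>0$. Indeed, $\Psi$ is then bounded and increasing and $(\Psi(s)-\sigma_b^2)/s$ decreases, so a fixed point exists and $0\le\Psi'(q)\le1-\sigma_b^2/q$.

Let $\nu_K$ be the law of $\varphi'(\sqrt q\,\gamma)^2$, and let $d$ be the Lévy distance. Given other biases $\tilde b^l$, we mark by a tilde the objects (1.1)–(1.2) built from them with the same weights and input. A sequence, indexed by $n$, of such collections of biases is *admissible* if
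$$
\max_{l\le L}d(\nu_{\tilde K^l},\nu_K)\to0. \tag{2.2}
$$
Nothing is assumed about how they depend on the weights. By Lemma 3.8, the Gaussian biases are admissible with probability 1 when $\log L=o(n)$. All our exceptional probabilities are summable in $n$, so the joint realization of different widths is immaterial.

**Theorem 2.1.** *Let $n\to\infty$ and $L=L_n\to\infty$.*

*(i) If $L/n\to0$, then with probability 1 every admissible sequence satisfies*
$$
\sup_{x\ge0}\big|\nu_{\tilde M}([0,x])-\nu_K^{\boxtimes L}([0,x])\big|\to0. \tag{2.3}
$$

*(ii) If $L/(n\log n)\to\infty$ and $\log L=o(n)$, there are non-random numbers $\Lambda_n>0$ such that the following holds with probability 1. For every probability measure $\mu$ on $[0,\infty)$ there is an admissible sequence with*
$$
\max_{l\le L}n^{-1/2}\big(\|\tilde b^l-b^l\|+\|\tilde y^l-y^l\|\big)\to0 \tag{2.4}
$$
*for which the NCM of $\Lambda_n^{-2}\tilde M$ converges weakly to $\mu$.*

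**Remark 2.2.** (i) The case $\mu=\delta_1$ has a quantitative form. For fixed $\varepsilon>0$ the proof gives biases for which the left-hand side of (2.4) is $O(\varepsilon)$ and all but $10\varepsilon n$ singular values of $\tilde J$ lie in one interval $[\Lambda(1-e^{-cL}),\Lambda(1+e^{-cL})]$. By contrast, $\nu_K^{\boxtimes L}$ gives vanishing mass to every interval $[x,2x]$, uniformly in $x$.

(ii) If the entries of the $\tilde D^l$ are confined to a non-random set of $e^{o(n)}$ numbers, the proof of (2.3) needs no rounding and works for every $L\to\infty$. So part (ii) of the theorem requires tuning to at least order $n$ digits. It is an existence theorem for a given input, not a practical initialization.

(iii) We do not decide what happens for depths between the orders $n$ and $n\log n$.

We denote singular values by $s_1\ge s_2\ge\dots$. For a probability measure $\nu$ on a bounded part of $(0,\infty)$, with $S$-transform $S_\nu$, put
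$$
\lambda_\nu(u)=-\tfrac12\log S_\nu(-u)=\tfrac12\log\frac{uz}{1-u},\qquad0<u<1, \tag{2.5}
$$
where $z>0$ solves $\int x(x+z)^{-1}\nu(dx)=u$.

**Proof of Theorem 2.1.** (i) Write $\lambda=\lambda_{\nu_K}$, and fix $u\in(0,1)$ and $\delta>0$. Round the entries of the $\tilde D^l$ towards zero to multiples of $e^{-AL}$. This changes the product by at most $L\Phi_1^{L-1}e^{-AL}$ in norm. If the constant $A$ is large, this is less than $e^{(\lambda(u)-2\delta)L}$.

There are at most $e^{CnL^2}$ rounded collections. Apply Lemma 3.3 to each of them whose NCMs are sufficiently close to $\nu_K$. The total exceptional probability is at most $\exp(CnL^2-cn^2L)$, which is summable since $L=o(n)$. Taking rational $u$ and $\delta$, we obtain with probability 1, for every admissible sequence,
$$
L^{-1}\log s_{\lceil un\rceil}(\tilde J)\to\lambda(u),\qquad0<u<1 .
$$
By Proposition 3.2 (i), the images of $\nu_{\tilde M}$ and $\nu_K^{\boxtimes L}$ under $x\mapsto x^{1/L}$ therefore have the same weak limit, and this limit has no atoms. This gives (2.3).

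(ii) Fix $\varepsilon\in(0,1/10)$. The local extreme values of $\varphi'$ form a countable set, while $\varphi'$ takes uncountably many values on every interval. Hence the points at which $\varphi'$ is nonzero and has no local extremum are dense. Choose a finite set $\mathcal Y$ of such points so that $\varphi'^2$ is not constant on $\mathcal Y$ and
$$
\mathbf E\{\operatorname{dist}^2(\sqrt q\,\gamma,\mathcal Y)\}\le\varepsilon^2 .
$$
There is $r\in(0,1/2)$ such that
$$
(1+t)\varphi'(y)\in\varphi'([y-\varepsilon,y+\varepsilon]),\qquad y\in\mathcal Y,\quad|t|\le r. \tag{2.6}
$$

Condition on $y^1,\dots,y^L$, lying in the event of Lemma 3.8. With respect to Haar and Lebesgue measures, the joint density of the weights and the $y^l$ is proportional to $\prod_l\exp(-\|y^l-O^lx^{l-1}\|^2/2\sigma_b^2)$. So the weights are conditionally independent, with densities proportional to
$$
\exp\big(\sigma_b^{-2}\langle y^l,O^lx^{l-1}\rangle\big).
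$$
Since $\|y^l\|\,\|x^{l-1}\|=O(n)$, they are regular in the sense of (3.1) below.

Round each $y^l_j$ to a nearest point $\hat y^l_j\in\mathcal Y$. By Lemma 3.8, $\|\hat y^l-y^l\|\le2\varepsilon\sqrt n$ for large $n$. The same lemma shows that the matrices $\operatorname{diag}\{\varphi'(\hat y^l_j)\}$ satisfy condition (b) of Section 3, with $\nu$ the law of $\varphi'^2$ at the rounded value of $\sqrt q\,\gamma$.

Apply Theorem 3.1 to these matrices with $\eta=\varepsilon$. Given the perturbation $\theta$ that it provides, use (2.6) to choose $\tilde y^l_j$ within $\varepsilon$ of $\hat y^l_j$ so that $\varphi'(\tilde y^l_j)=(1+\theta^l_j)\varphi'(\hat y^l_j)$. Set
$$
\tilde x^0=x^0,\qquad\tilde x^l=\varphi(\tilde y^l),\qquad\tilde b^l=\tilde y^l-O^l\tilde x^{l-1}.
$$
Then $\tilde J$ is the matrix $J(\theta)$ of (3.2), and
$$
\|\tilde y^l-y^l\|\le3\varepsilon\sqrt n,\qquad\|\tilde b^l-b^l\|\le3(1+\Phi_1)\varepsilon\sqrt n .
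$$

For $n\ge n(\varepsilon)$ the construction succeeds with probability at least $1-2n^{-3}$, and $\|Y\|\le1/n$ in (3.2). Let $\varepsilon$ tend to zero sufficiently slowly with $n$, and apply the Borel–Cantelli lemma. We obtain (2.4), and hence (2.2) by Lemma 3.8 and the continuity of $\varphi'$.

Finally, choose the numbers $t_i\in[0,n]$ in Theorem 3.1 so that $n^{-1}\sum_i\delta_{t_i^2}\to\mu$. Perturbations of norm $o(1)$ and of rank $o(n)$ do not affect the limiting distribution of singular values. ∎

## 3. Auxiliary Results

A random element of $SO(n)$ or $SO(n-1)$ is called *regular* if its density $p$ with respect to the Haar measure satisfies
$$
|\log p(O)-\log p(O')|\le\beta n\|O-O'\|. \tag{3.1}
$$
Here $\|\cdot\|$ is the operator norm and $\beta$ is a fixed constant. Such a density is at most $e^{2\beta n}$, and the inverse of a regular matrix is regular.

In Theorem 3.1 and Lemmas 3.4 and 3.5 we consider the product (1.2) under two conditions:

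(a) the $O^l$ are independent and regular;

(b) the $D^l$ are non-random diagonal matrices with $a\le|D^l_j|\le a^{-1}$ and $\max_ld(\nu_{K^l},\nu)\le\varepsilon_n\to0$, where $a>0$ is fixed and $\nu$ is not a point mass.

All estimates hold for large $n$, uniformly over such data. For a collection $\theta=(\theta^l)$ of diagonal matrices put $|\theta|=\max_l\|\theta^l\|$. If $A$ is a product of consecutive layers $D^lO^l$, then $A(\theta)$ is the same product with each $D^l$ replaced by $(1+\theta^l)D^l$. We also write
$$
\Xi=n^{11},\qquad e=(0,\dots,0,1)^T\in\mathbb R^n,
$$
and identify $SO(n-1)$ with the stabilizer of $e$.

**Theorem 3.1.** *Assume (a), (b) and $L/(n\log n)\to\infty$. Fix $r\in(0,1/2)$ and $\eta\in(0,1/10)$. There are $c>0$ and $\Lambda=\Lambda(n,L,\nu,\eta)>0$ such that the following holds with probability at least $1-n^{-3}$. For any $t_1,\dots,t_n\in[0,n]$ there is $\theta$ with $|\theta|\le r$ and*
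$$
\Lambda^{-1}J(\theta)=X+Y+Z,\qquad\|Y\|\le e^{-cL},\qquad\operatorname{rank}Z\le5\eta n, \tag{3.2}
$$
*where $X$ has singular values $t_1,\dots,t_n$.*

**Proof.** Put $\lambda=\lambda_\nu$ and
$$
N=\lfloor(1-2\eta)n\rfloor,\qquad T=\frac L{N+1},\qquad\Delta=\min_{\eta/2\le u\le1-\eta}\big(\lambda(u)-\lambda(u+\eta/2)\big).
$$
Then $\Delta>0$ by Proposition 3.2 (i). Also $T/\log n\to\infty$ and $L\le nT\le2L$.

*Step 1. Cutting the product.* Choose $N$ layers equally spaced, up to rounding, at distance $T$. Call their weights $U_1,\dots,U_N$ and write
$$
J=P_{N+1}U_NP_N\cdots U_1P_1.
$$
Split $P_j=A_j\bar P_j$, where $A_j$ consists of the last $T_1$ layers of $P_j$. Here $T_1$ and $\tau_0$ are the constants of Lemma 3.5, used with $\kappa=\eta\tau_0^2/8$.

By Lemma 3.3, outside an event of probability $O(n^{-4})$,
$$
\log s_k(\bar P_j)=T\lambda(k/n)+o(T) \tag{3.3}
$$
uniformly in $j$ and in $\eta n/4\le k\le(1-\eta/4)n$. Since $T_1$ is fixed, (3.3) also holds for $A_j(\theta)\bar P_j$ whenever $|\theta|\le r$.

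*Step 2. Connecting fast directions to slow ones.* For $j\le N$ let $F_j$ be the span of the first $\lceil\eta n/2\rceil$ left singular vectors of $\bar P_j$. Let $F_j^*$ be the subspace that Lemma 3.5 associates with $A_j$ and $F_j$. Let $E_j$ be the span of the last $\lceil\eta n/2\rceil$ right singular vectors of $\bar P_{j+1}$. None of these subspaces depends on $U_1,\dots,U_N$.

Using auxiliary independent randomness, choose $\hat w_j$ uniformly on the unit sphere of $E_j$, and set $\hat v_j=U_j^{-1}\hat w_j$. Given all the weights, $\hat v_j$ is uniform on the sphere of a subspace of dimension at least $\eta n/2$. Hence
$$
\mathbf E\{\operatorname{dist}^2(\hat v_j,F_j^*)\}\le2\kappa/\eta=\tau_0^2/4 .
$$
By concentration on the sphere, all these distances are at most $\tau_0$, except with exponentially small probability.

Lemma 3.5 now gives a perturbation of $A_j$ after which $\hat v_j\in A_jF_j$. It leaves the last twenty layers of $A_j$ unchanged, and they form a good cell in the sense of Lemma 3.4. Choose these perturbations as functions of the $\hat v_j$ and of the weights other than $U_1,\dots,U_N$, and include them in $P_j$ from now on. By (3.3),
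$$
\|P_{j+1}\hat w_j\|\le e^{T\lambda(1-\eta/2)+o(T)},\qquad\|P_j^{-1}\hat v_j\|\le e^{-T\lambda(\eta/2)+o(T)}. \tag{3.4}
$$

*Step 3. The remaining randomness.* Condition on all $\hat v_j,\hat w_j$ and on the weights other than the $U_j$. Choose $V_j,W_j\in SO(n)$ with $V_je=\hat v_j$ and $W_je=\hat w_j$, and put $W_0=V_{N+1}=1$. By Proposition 3.2 (v),
$$
U_j=W_jR_jV_j^T,
$$
where the $R_j\in SO(n-1)$ are conditionally independent and regular. Add two independent Haar matrices $R_0,R_{N+1}\in SO(n-1)$. Replace $P_j$ by $V_j^TP_jW_{j-1}$. Then (3.4) holds with $e$ in place of both $\hat v_j$ and $\hat w_j$.

It remains to perturb the last cell of each $P_j$, $j\le N$, by some $\theta_j$ with $|\theta_j|\le\Xi^{-10}$. In the notation (3.12), the product becomes
$$
J(\theta)=P_{N+1}Q_NP_N\cdots Q_1P_1,\qquad Q_j=R_j\big(1+V_j^T\Theta_j(\theta_j)V_j\big).
$$
We have $\|Q_j^{\pm1}-R_j^{\pm1}\|\le\Xi^{-9}$. Write $J(\theta)=J_i^+Q_iJ_i^-$, where $J_i^+$ and $J_i^-$ are the products to the left and to the right of $Q_i$.

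*Step 4. Two families of vectors.* For each $i\le N$ apply Lemma 3.7 with $k_0=\lfloor(1-\eta)n\rfloor$ twice:

- to $P_{i+1},\dots,P_{N+1}$, with the rotations $R_{i+1},\dots,R_{N+1}$;
- to $P_i^{-1},\dots,P_1^{-1}$, with the rotations $R_{i-1}^{-1},\dots,R_0^{-1}$.

Its hypothesis follows from (3.3) and (3.4), because $e^{-\Delta T+o(T)}\le\Xi^{-21}$. The total exceptional probability is $O(n^{-4})$.

We obtain vectors $x_i^\pm,f_i,g_i$, continuous in $\theta$, and numbers $\gamma_i^\pm>0$ such that
$$
\|x_i^\pm-e\|\le\Xi^{-11},\qquad J_i^+x_i^+=\gamma_i^+f_i,\qquad(J_i^-)^{-1}x_i^-=\gamma_i^-g_i. \tag{3.5}
$$
The numbers $\gamma_i^\pm$ are the quantities $\Xi^{-20}w_m$ of the lemma. Put $u_i=\eta+i/n$. Summing the logarithms of (3.15) and using (3.3), we get
$$
\log\gamma_i^+=nT\int_{u_i}^{1-\eta}\lambda+o(L),\qquad\log\gamma_i^-=-nT\int_\eta^{u_i}\lambda+o(L).
$$
So their ratio is essentially the same for all $i$:
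$$
\gamma_i^+/\gamma_i^-=\Gamma e^{o(L)},\qquad\Gamma:=\exp\Big(nT\int_\eta^{1-\eta}\lambda\Big). \tag{3.6}
$$

For $k<i$, the bound $\|x_{i-k}\|\le w_{i-k}$ in the application that produced $f_k$ gives in the same way
$$
\log\|(J_i^+)^{-1}f_k\|\le-nT\int_{u_i}^{1-\eta}\lambda\Big(u-\frac{i-k}n\Big)du+o(L).
$$
Let $h=\lceil\eta n\rceil$. If $k\le i-h$ and $i\le N-h$, the integrand exceeds $\lambda(u)$ by at least $\Delta$, and the interval has length at least $\eta$. Therefore
$$
\gamma_i^+\|(J_i^+)^{-1}f_k\|\le e^{-\eta\Delta nT+o(L)},\qquad k\le i-h,\quad i\le N-h. \tag{3.7}
$$

The vectors $f_i$ have norm at most $\Xi^9$. By the last assertion of Lemma 3.7, the matrix with columns $R_{N+1}f_1,\dots,R_{N+1}f_N$ contains a triangular $N\times N$ submatrix with unit diagonal. Its least singular value is thus at least $(n\Xi^9)^{-n}=e^{-o(L)}$. The same argument applies to the $g_i$. Hence, for all $\xi\in\mathbb R^N$,
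$$
\Big\|\sum_i\xi_if_i\Big\|\ge e^{-o(L)}\|\xi\|,\qquad\Big\|\sum_i\xi_ig_i\Big\|\ge e^{-o(L)}\|\xi\|. \tag{3.8}
$$
All these estimates are uniform in $\theta$.

*Step 5. The fixed point.* Let $(\hat f_i)$ and $(\hat g_i)$ be the Gram–Schmidt orthonormalizations of $(f_i)$ and $(g_i)$. On the span of $g_1,\dots,g_{N-h}$ define a weighted shift $X_0$, continuous in $\theta$, by
$$
X_0\hat g_i=0\quad(i\le h),\qquad X_0\hat g_i=t_i\hat f_{i-h}\quad(h<i\le N-h).
$$
By (3.8), $X_0g_i$ is a combination of the $f_k$ with $k\le i-h$, whose coefficients are at most $e^{o(L)}$. Set
$$
\Lambda=\Gamma e^{\eta\Delta nT/2},\qquad\zeta_i=\Lambda\gamma_i^-(J_i^+)^{-1}X_0g_i .
$$
Then (3.6) and (3.7) give $\|\zeta_i\|\le e^{-\eta\Delta nT/2+o(L)}\le\Xi^{-11}$.

Put $\theta_i=0$ for $i>N-h$, and consider the system
$$
Q_ix_i^-=x_i^++\zeta_i,\qquad i\le N-h. \tag{3.9}
$$
It can be rewritten as
$$
\Theta_i(\theta_i)\hat v_i=V_i\big(R_i^{-1}(x_i^++\zeta_i)-x_i^-\big)-\Theta_i(\theta_i)V_i(x_i^--e).
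$$
The right-hand side is continuous in $\theta$. By (3.5) and $R_ie=e$, its norm is $O(\Xi^{-11})$. Lemma 3.4 (ii), with $\Xi^{-10}$ in place of $r$, therefore provides a solution.

For this solution, multiply (3.9) by $J_i^+$ and use (3.5):
$$
J(\theta)g_i=(\gamma_i^+/\gamma_i^-)f_i+\Lambda X_0g_i,\qquad i\le N-h.
$$
By (3.6) and (3.8), the operator $\Lambda^{-1}J(\theta)-X_0$ has norm at most $e^{-\eta\Delta L/4}$ on the domain of $X_0$.

Let $\Pi$ be the orthogonal projection onto the span of the $\hat g_i$ with $h<i\le N-h$. Its corank is at most $5\eta n$. Extend $X_0$ from this span to a matrix $X$ with singular values $t_1,\dots,t_n$. Then (3.2) holds with $Y=(\Lambda^{-1}J(\theta)-X)\Pi$ and $Z=(\Lambda^{-1}J(\theta)-X)(1-\Pi)$. ∎

We next collect the known facts that we use.

**Proposition 3.2.** *Let $\nu$ be a probability measure on $(0,\Phi^2]$ that is not a point mass.*

*(i) The function $\lambda_\nu$ is continuous, strictly decreasing and at most $\log\Phi$. The image of $\nu^{\boxtimes L}$ under $x\mapsto x^{1/L}$ converges weakly to the law of $e^{2\lambda_\nu(u)}$, with $u$ uniform on $(0,1)$.*

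*(ii) Let $K$ be non-random, $0<\alpha\le K\le\Phi^2$ with $\alpha$ fixed, and $\nu_K\to\nu$. Let $Q$ consist of the first $k$ columns of a Haar matrix, where $k/n\to u\in(0,1)$. Then*
$$
n^{-1}\mathbf E\{\chi(K)\}\to\int_0^u\lambda_\nu,\qquad\chi(K):=\tfrac12\log\det Q^TKQ. \tag{3.10}
$$

*(iii) If the gradient of $F:SO(n)\to\mathbb R$ has Hilbert–Schmidt norm at most $\ell$, then under the Haar measure $\mathbf E\{e^{t(F-\mathbf EF)}\}\le e^{Ct^2\ell^2/n}$ for all real $t$.*

*(iv) If $A$ is a fixed $k\times k$ matrix and $G$ has independent standard Gaussian entries, then $\mathbf P\{s_k(A+\rho G)\le t\}\le2.35\sqrt k\,t/\rho$.*

*(v) Fix $V,W\in SO(n)$. A Haar matrix conditioned to map $Ve$ to $We$ has the law of $WRV^T$, where $R$ is Haar distributed on $SO(n-1)$.*

Item (i) is contained in Theorem 2 and Lemma 2 of [7]. For (ii), see also [10]: by asymptotic freeness [5], the limiting NCM of $Q^TKQ$ has $S$-transform $S_\nu(uz)$, and Proposition 1 of [7] evaluates the integral of the logarithm. Item (iii) follows from the logarithmic Sobolev inequality on $SO(n)$ [12, Chapter 5]. Item (iv) is Theorem 3.3 of [17]. Item (v) is the decomposition of the Haar measure used in [14].

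The first lemma is a large deviation bound of speed $n^2T$ for a product of $T$ layers.

**Lemma 3.3.** *Let $\nu$ be as in Proposition 3.2 and let $\kappa,\delta>0$. There are $\varepsilon,c>0$ such that the following holds for all sufficiently large $n$ and $T$. Let $A=D^TO^T\cdots D^1O^1$, where the $O^l$ are independent and regular, and the $D^l$ are non-random diagonal matrices with $\|D^l\|\le\Phi$ and $d(\nu_{K^l},\nu)\le\varepsilon$. Then, with probability at least $1-e^{-cn^2T}$,*
$$
|T^{-1}\log s_k(A)-\lambda_\nu(k/n)|\le\delta,\qquad\kappa n\le k\le(1-\kappa)n .
$$
(In the formula for $A$ the superscript $T$ is a layer index.)

**Proof.** The joint density of the weights is at most $e^{2\beta nT}$, so we may take them Haar distributed. The function $k\mapsto\log\|\wedge^kA\|=\sum_{i\le k}\log s_i(A)$ is concave, and $\lambda_\nu$ is continuous. By taking difference quotients on a finite grid, it suffices to prove the following for fixed $u\in(0,1)$, $k=\lceil un\rceil$ and arbitrary $\delta>0$: with the stated probability, $(nT)^{-1}\log\|\wedge^kA\|$ is within $6\delta$ of $I=\int_0^u\lambda_\nu$.

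We claim that for some $t>0$ and each $K=K^l$,
$$
\mathbf E\{\exp(\pm tn(\chi(K)-nI))\}\le e^{4t\delta n^2}. \tag{3.11}
$$
Let $K_\alpha=\max(K,\alpha)$. Let $\Pi$ project onto the coordinates with $K_j\ge\alpha$, let $m$ be its corank, and put $B=Q^T\Pi Q$. Then
$$
Q^TK_\alpha Q=Q^T\Pi KQ+\alpha(1-B),\qquad Q^T\Pi KQ\ge\alpha B .
$$
For $C\ge0$, the ratio $\det(H+C)/\det H$ decreases in $H>0$. Consequently
$$
\chi(K_\alpha)+\tfrac12\log\det B\le\chi(K)\le\chi(K_\alpha).
$$

Choose first $\alpha$ and then $\varepsilon$ small. By (2.5), dominated convergence and (3.10), we have $|\mathbf E\chi(K_\alpha)-nI|\le2\delta n$. Moreover, $m/n$ is as small as we wish.

The gradient of $\chi(K_\alpha)$ has norm at most $\sqrt n\,\Phi^2/\alpha$. By Proposition 3.2 (iii), for small $t$,
$$
\mathbf E\{\exp(\pm2tn(\chi(K_\alpha)-\mathbf E\chi(K_\alpha)))\}\le e^{2t\delta n^2}.
$$

Next, $\det B$ has Wilks' distribution. It is a product of $m$ independent beta variables with parameters $a_i=(n-k-i+1)/2$, $i\le m$, and $k/2$. For an integer $p<a_i$, the moment of order $-p$ of the $i$th variable is
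$$
\prod_{j=1}^p\frac{a_i+k/2-j}{a_i-j}.
$$
Taking $p=\lceil tn\rceil$, we get $\mathbf E\{(\det B)^{-tn}\}\le e^{C_utnm}\le e^{2t\delta n^2}$, where $C_u$ depends only on $u$. The Schwarz inequality now gives (3.11).

Let $\omega$ be a coordinate $k$-vector. By Haar invariance, $\log\|(\wedge^kA)\omega\|$ is a sum of independent variables distributed as the $\chi(K^l)$. By (3.11), it lies within $5\delta nT$ of $nTI$, except with probability $2e^{-t\delta n^2T}$. There are at most $2^n$ choices of $\omega$, and $\|\wedge^kA\|$ is within a factor $2^{n/2}$ of $\max_\omega\|(\wedge^kA)\omega\|$. This proves the assertion for $T\ge1/\delta$. ∎

The next two lemmas describe what diagonal perturbations can do to a single vector. A *cell* is a product $A$ of twenty consecutive layers. For $|\theta|\le1$ write
$$
A(\theta)=(1+\Theta(\theta))A,\qquad\Theta(\theta)=\Theta'(\theta)+O(|\theta|^2), \tag{3.12}
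$$
where $\Theta'$ is linear and $\|\Theta'(\theta)\|=O(|\theta|)$. The implied constants depend only on $a$. The cell is *good* if, for every unit vector $v$, the set $\{\Theta'(\theta)v:|\theta|\le1\}$ contains the ball of radius $2c_0$ centred at zero.

**Lemma 3.4.** *There are $c_0,r_0>0$, depending only on $a$ and $\beta$, with the following properties.*

*(i) A cell is good with probability at least $1-e^{-n}$.*

*(ii) Take any finite family of good cells, unit vectors $v_i$, and $r\le r_0$. Let $z_i$ be continuous vector functions of $\theta=(\theta_i)$ on $\{|\theta|\le r\}$, with $\|z_i\|\le c_0r$. Then the system $\Theta_i(\theta_i)v_i=z_i(\theta)$ has a solution with $|\theta|\le r$.*

**Proof.** (i) The argument is of Kashin's type, cf. [11]. Let $A_l$ be the product of the first $l$ layers of the cell, so that $\Theta'(\theta)=\sum_lAA_l^{-1}\theta^lA_lA^{-1}$. The support function of the convex set $\{\Theta'(\theta)Av:|\theta|\le1\}$ at the vector $A^{-T}u$ is
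$$
H(u,v)=\sum_{l=1}^{20}\sum_{j=1}^n\big|(O^lA_{l-1}^{-T}u)_j\,(O^lA_{l-1}v)_j\big| .
$$
As $\|A_l^{\pm1}\|\le a^{-20}$, it suffices to bound $H$ from below on pairs of unit vectors.

Let $t<1$. For a uniform unit vector, any $p=\lceil n/4\rceil$ coordinates have joint density at most $(n/2\pi)^{p/2}$. So the probability that at least $p$ coordinates have modulus at most $t/\sqrt n$ does not exceed $2^nt^{n/4}$. If this happens for neither of the two normalized vectors in the $l$th term of $H$, that term is at least $a^{40}t^2/2$.

Exposing the weights one at a time, we find for fixed unit $u,v$ that
$$
\mathbf P\{H(u,v)<a^{40}t^2/2\}\le\big(2^{n+1}e^{2\beta n}t^{n/4}\big)^{20}\le C^nt^{5n}.
$$
The function $H$ is Lipschitz with a constant depending only on $a$. A net of pairs whose mesh is a small multiple of $t^2$ has at most $C^nt^{-4n}$ points. A small fixed $t$ proves (i).

(ii) To each $\theta$ in the cube $\{|\theta|\le r\}$ assign the set of $\theta^*$ in the same cube such that
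$$
\Theta_i'(\theta_i^*)v_i=z_i(\theta)-\big(\Theta_i(\theta_i)-\Theta_i'(\theta_i)\big)v_i\quad\text{for all }i .
$$
The right-hand sides have norm at most $c_0r+Cr^2\le2c_0r$. Thus these sets are nonempty and convex, and the correspondence has a closed graph. Kakutani's theorem gives a fixed point, which solves the system. ∎

**Lemma 3.5.** *For every $r>0$ there is $\tau_0\in(0,1)$, and then for every $\kappa\in(0,1/2)$ there is $T_1$, such that a product $A$ of $T_1$ consecutive layers has the following properties with probability $1-O(e^{-n})$.*

*Its last cell is good. For every subspace $F$ with $\dim F\ge\kappa n$ there is a subspace $F^*$ of codimension at most $\kappa n$ such that each unit vector within distance $\tau_0$ of $F^*$ lies in $A(\theta)F$ for some $\theta$ with $|\theta|\le r$ that vanishes on the last cell.*

**Proof.** We may assume that $r\le r_0$, that $\tau:=c_0r<1/2$, and that all cells involved are good. By Lemma 3.4 (ii), a perturbation of a cell can replace its output $v$ by any vector within $\tau\|v\|$ of $v$.

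Consider $p$ consecutive cells with product $B$. Let $x_j,y_j$, $0\le j\le p$, be two nonzero unperturbed orbits, observed after each cell. We claim that, for $p$ large in terms of $\tau$ and $a$, the vector $y_p$ can be reached from a multiple of $x_0$ whenever
$$
\|y_p\|/\|y_0\|\ge e^{-\tau^2p/2}\,\|x_p\|/\|x_0\| . \tag{3.13}
$$
If the sine of the angle between $x_j$ and $y_j$ is at most $\tau$ for some $j\ge1$, we pass from one line to the other at that cell. Otherwise, for all real $t$ and $j\ge1$,
$$
\|y_j+tx_j\|\ge\tau\max(\|y_j\|,|t|\,\|x_j\|).
$$
Put $t_j=(1-\tau^2)^{j-1}\|y_1\|/(\tau\|x_1\|)$. Starting from $t_1x_0$, we can then reach $y_j+t_jx_j$ successively for $j=1,\dots,p-1$. For large $p$, (3.13) gives $t_{p-1}\|x_p\|\le\tau^2\|y_p\|$. So the last cell can remove the remaining multiple of $x_p$, which proves the claim.

Choose $\zeta\in(0,\kappa/4)$ small, using the uniform continuity of $\lambda_\nu$ on $[\kappa/2,1-\kappa/2]$, and then $p$ large. By Lemma 3.3, except with probability $e^{-cn^2}$,
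$$
s_{k+\lceil\zeta n\rceil}(B)\ge e^{-\tau^2p/2}s_k(B),\qquad\kappa n\le k\le(1-\kappa)n .
$$
Every $k$-dimensional subspace contains $x_0\ne0$ with $\|Bx_0\|\le s_k(B)\|x_0\|$. By the claim, from this subspace we can reach the whole span of the first $k+\lceil\zeta n\rceil$ left singular vectors of $B$.

After $\lceil1/\zeta\rceil$ such groups of cells, the set reachable from $F$ contains a subspace of codimension at most $\kappa n$. After one more cell, it contains every $v$ within $\tau\|v\|/2$ of such a subspace. Append an unperturbed cell and take $\tau_0=a^{40}\tau/2$. ∎

**Lemma 3.6.** *Let $R\in SO(n-1)$ be regular, and let $F,E$ be fixed subspaces of $e^\perp$ whose dimensions add up to $n-1$. With probability $1-O(n^{-8})$,*
$$
\|z\|\le\Xi\big(\operatorname{dist}(z,RF)+\operatorname{dist}(z,E)\big),\qquad z\in e^\perp. \tag{3.14}
$$
*In particular, $e^\perp=RF\oplus E$, and both projections have norm at most $\Xi$.*

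**Proof.** Let $\mathcal B$ be the set of subspaces of dimension $\dim F$ that contain a unit vector within $t=n^{-10}$ of $E$. If $RF\notin\mathcal B$, then (3.14) holds with the constant $1+1/t\le\Xi$.

Let $\bar p$ be the density of $RF$ on the Grassmannian, and let $F'$ be a uniformly distributed subspace. Let $G$ be an independent standard Gaussian matrix on $e^\perp$, conditioned on the event $\|G\|\le3\sqrt n$, whose probability is at least $1/2$. By rotation invariance, $F''=(1+n^{-3/2}G)F'$ is also uniform.

The principal angles between $F'$ and $F''$ are $O(1/n)$. So $F''$ is the image of $F'$ under a rotation at distance $O(1/n)$ from the identity, and (3.1) gives $\bar p(F'')\le C\bar p(F')$. Hence
$$
\mathbf P\{RF\in\mathcal B\}=\mathbf E\{\bar p(F'')1_{\mathcal B}(F'')\}\le C\sup_{F'}\mathbf P\{F''\in\mathcal B\mid F'\}.
$$
If $F''\in\mathcal B$, the compression of $1+n^{-3/2}G$ from $F'$ to $e^\perp\ominus E$ has a singular value at most $2t$. By Proposition 3.2 (iv), this has probability $O(n^2t)$. ∎

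The next lemma continues a vector close to $e$ through many cuts, stably under perturbations of all of them. It is a finite version of the Green function method for exponential dichotomies. One dimension is given up at each cut, so the index of the relevant singular value drops by one each time.

**Lemma 3.7.** *Let $P_1,\dots,P_m$ be non-random invertible $n\times n$ matrices, and let $R_1,\dots,R_m\in SO(n-1)$ be independent and regular. Let $m+2\le k_0\le n-2$ and $k_j=k_0-j$. Assume that*
$$
\|P_je\|\le\Xi^{-21}s_{k_0+1}(P_j),\qquad j=1,\dots,m .
$$
*Then with probability $1-O(n^{-5})$ there are numbers $w_0=1,w_1,\dots,w_m$ satisfying*
$$
\Xi^{-1}s_{k_j+2}(P_j)\le w_j/w_{j-1}\le\Xi\,s_{k_j}(P_j) \tag{3.15}
$$
*and having the following property. For any matrices $Q_1,\dots,Q_{m-1}$ with $\|Q_j-R_j\|\le\Xi^{-9}$ there is a vector $x_0$, depending continuously on them, such that $x_j=Q_jP_jx_{j-1}$ and $f=\Xi^{20}w_m^{-1}P_mx_{m-1}$ satisfy*
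$$
\|x_0-e\|\le\Xi^{-11},\qquad\|x_j\|\le w_j\quad(1\le j<m),\qquad\|f\|\le\Xi^9,
$$
*and the first $k_m$ coordinates of $R_mf$ are $0,\dots,0,1$.*

**Proof.** Let $B_j$ be the restriction of $P_j$ to an $(n-2)$-dimensional subspace of $e^\perp\cap P_j^{-1}e^\perp$. For $i<l$ let
$$
B_{l,i}=B_lR_{l-1}B_{l-1}\cdots R_{i+1}B_{i+1}
$$
on its natural domain. This is an injective map between subspaces of $e^\perp$. Since the $R_j$ have densities, its domain has dimension $n-1-(l-i)$ with probability 1. By an *orbit* on $[i,l]$ we mean a sequence $z_j=R_jB_jz_{j-1}$ with $z_i$ in this domain.

Put $\sigma(i,l)=s_{k_l}(B_{l,i})$. Let $F_{i,l}$ be the span of the first $k_l$ left singular vectors of $B_{l,i}$, and let $E_{i,l}$ be the span of its right singular vectors of index greater than $k_l$. Define $F'_{i,l}$ and $E'_{i,l}$ in the same way with $k_l-1$ in place of $k_l$.

For $i<j<l$, the spaces $F_{i,j}$ and $E_{j,l}$ have dimensions $k_j$ and $n-1-k_j$, and they are independent of $R_j$. By Lemma 3.6, we may assume (3.14), with $R=R_j$, for all these pairs and for their primed versions. We also assume it for $R_m$, $F_{0,m}$ and $e^\perp\cap\ker\Pi$, where $\Pi$ is the projection onto the first $k_m$ coordinates. There are $O(n^3)$ conditions in all.

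*The weights.* We first show that
$$
\Xi^{-1}\le\frac{\sigma(i,l)}{\sigma(i,j)\,\sigma(j,l)}\le\Xi,\qquad i<j<l. \tag{3.16}
$$
The orbits on $[i,l]$ with $z_j\in R_jF_{i,j}$ form a space of dimension at least $k_j-(l-j)=k_l$. They satisfy
$$
\|z_l\|\ge\sigma(j,l)\operatorname{dist}(z_j,E_{j,l})\ge\Xi^{-1}\sigma(j,l)\|z_j\|\ge\Xi^{-1}\sigma(j,l)\sigma(i,j)\|z_i\| .
$$
The orbits with $z_j\in E'_{j,l}$ form a space of codimension at most $k_l-1$. They satisfy
$$
\|z_l\|\le\sigma(j,l)\|z_j\|\le\Xi\,\sigma(j,l)\operatorname{dist}(z_j,R_jF'_{i,j})\le\Xi\,\sigma(j,l)\sigma(i,j)\|z_i\| .
$$
The min-max principle yields (3.16).

Set $w_0=1$ and $w_j=\sigma(0,j)$. By (3.16), $\sigma(i,l)$ is within a factor $\Xi$ of $w_l/w_i$. Interlacing of singular values then gives (3.15). In particular,
$$
\|P_je\|\le\Xi^{-20}w_j/w_{j-1}. \tag{3.17}
$$

For an arbitrary orbit we have $\operatorname{dist}(z_j,R_jF_{i,j})\le\sigma(i,j)\|z_i\|$ and $\operatorname{dist}(z_j,E_{j,l})\le\|z_l\|/\sigma(j,l)$. So (3.14) implies the maximum principle
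$$
\frac{\|z_j\|}{w_j}\le\Xi^2\Big(\frac{\|z_i\|}{w_i}+\frac{\|z_l\|}{w_l}\Big),\qquad i\le j\le l. \tag{3.18}
$$

*A right inverse.* For $x=(x_0,\dots,x_{m-1})\in(\mathbb R^n)^m$ define
$$
(\mathcal L_Qx)_j=x_j-Q_jP_jx_{j-1}\quad(1\le j<m),\qquad(\mathcal L_Qx)_m=\Pi R_mP_mx_{m-1}\in\mathbb R^{k_m}.
$$
We give the domain and the target of $\mathcal L_Q$ the norms
$$
\|x\|=\max_j\max\Big(\frac{\|x_j\|}{w_j},\frac{\|P_{j+1}x_j\|}{w_{j+1}}\Big),\qquad\|v\|=\max_j\frac{\|v_j\|}{w_j}.
$$
Then $\|\mathcal L_Q-\mathcal L_R\|\le\Xi^{-9}$. For $v$ in the target we define $\mathcal Gv$, linearly in $v$, as a sum of three contributions.

1. For each $j<m$, write the projection of $v_j$ onto $e^\perp$ as $z^+-z^-$, with $z^+\in E_{j,m}$ and $z^-\in R_jF_{0,j}$. Take the sequence that follows the orbit through $z^-$ before time $j$, and the orbit through $z^+$ from time $j$ on. Among the first $m-1$ components of its image under $\mathcal L_R$, only the $j$th can be nonzero, and it equals $z^+-z^-$. The weighted sizes of the two orbits at their endpoints are at most $\Xi^2\|v\|$. By (3.18), the sequence has norm at most $2\Xi^4\|v\|$.

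2. Add the orbit on $[0,m]$ ending in $R_mF_{0,m}$ that makes the last component of the image equal to $v_m$. By (3.14) and (3.18), its norm is at most $2\Xi^3(1+2m\Xi^4)\|v\|$.

3. For each $j<m$, add $\langle v_j,e\rangle e$ to $x_j$. By (3.17), this supplies the missing components at the cost of an error of norm at most $\Xi^{-20}\|v\|$.

Thus $\|\mathcal G\|\le\Xi^8$ and $\|\mathcal L_R\mathcal G-1\|\le\Xi^{-20}$, so $\|\mathcal L_Q\mathcal G-1\|\le1/2$. Hence $\mathcal G_Q=\mathcal G(\mathcal L_Q\mathcal G)^{-1}$ is a right inverse of $\mathcal L_Q$. It is continuous in $Q$ and has norm at most $2\Xi^8$.

*The solution.* Let $x^*=(e,0,\dots,0)$. By (3.17), $\|\mathcal L_Qx^*\|\le2\Xi^{-20}$. Let $v^*$ have last component $\Xi^{-20}w_m(0,\dots,0,1)$ and all other components zero. Then
$$
x=x^*+\mathcal G_Q(v^*-\mathcal L_Qx^*)
$$
satisfies $\mathcal L_Qx=v^*$ and $\|x-x^*\|\le6\Xi^{-12}$. These two relations and (3.17) give all the assertions. ∎

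The last lemma extends the law of large numbers for the vectors $y^l$, cf. [14], to growing depth.

**Lemma 3.8.** *Assume (i)–(iii) of Section 2 and $\log L=o(n)$. There are $\varepsilon_n\to0$ such that, with probability at least $1-n^{-3}$, the empirical distribution of the components of every $y^l$, $l\le L$, is within $\varepsilon_n$ of $N(0,q)$ in the quadratic Wasserstein distance.*

**Proof.** Put $q_l=n^{-1}\|x^l\|^2+\sigma_b^2$. These numbers are uniformly bounded. Given the earlier layers, $y^l$ has the law of $\|x^{l-1}\|\,g/\|g\|+b^l$, where $g$ is a standard Gaussian vector. Replacing $\|g\|$ by $\sqrt n$ produces a vector with independent $N(0,q_{l-1})$ components.

Fix $\delta>0$. The Wasserstein distance from an empirical distribution to a fixed law is an $n^{-1/2}$-Lipschitz function of the sample. By the law of large numbers and Gaussian concentration, the empirical distribution of $y^l$ is therefore within $\delta$ of $N(0,q_{l-1})$, with conditional probability at least $1-e^{-c(\delta)n}$. On this event,
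$$
|q_l-\Psi(q_{l-1})|\le2\Phi_0\Phi_1\delta .
$$
By (2.1), $\Psi$ is a contraction near $q$, and $q_0\to q$. Hence, for small $\delta$ and large $n$, induction gives $|q_l-q|\le C\delta$ for all $l\le L$, except with probability $Le^{-c(\delta)n}\le n^{-3}$. It remains to let $\delta$ tend to zero sufficiently slowly. ∎
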